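# ON THE NON-CONSISTENCY OF THE WATSON–LEADBETTER ESTIMATE: THE CRITICAL DIMENSION FOR COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The kernel estimate of Watson and Leadbetter, which minimizes the mean integrated squared error, is $L_1$ consistent for all square integrable densities of compact support on $\mathbb R^d$ if and only if $d\le2$. For such densities its expected $L_1$ error is $O(\sqrt{\log n})$ when $d=3$ and $O(n^{(d-3)/4})$ when $d\ge4$, and neither order can be lowered. Dimension three is also critical for smooth thresholding of the empirical characteristic function. On the line, we construct a bounded density with very heavy tails for which the optimal mean integrated squared error is nearly $1/n$, yet every data-based symmetric kernel that achieves a polynomial rate has expected $L_1$ error tending to infinity.

KEYWORDS AND PHRASES. Density estimation, optimal kernel, $L_1$ consistency, lower bounds, empirical characteristic function, spectral synthesis.

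MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07. Secondary 42B10.

## Introduction.

This note asks how well behaved a density can be and still defeat a kernel estimate designed for $L_2$. Devroye (1994) showed that a bandwidth selector of Chiu (1991) is not $L_1$ consistent for certain densities with $\int f^2=\infty$. He attributed the failure to the $L_2$ design of the method, and asked whether one should first test for square integrability. We go back to the formula from which such methods derive, and show that the failure then extends to bounded, and even infinitely smooth, densities.

Let $X_1,\dots,X_n$ be i.i.d. with density $f\in L_2(\mathbb R^d)$. Write $\hat g(t)=\int e^{it\cdot x}g(x)\,dx$, $\varphi=\hat f$ and $\varphi_n(t)=n^{-1}\sum_je^{it\cdot X_j}$. With the bandwidth absorbed in the kernel, a kernel estimate is

$$f_n(x)=\frac1n\sum_{j=1}^nK(x-X_j).$$

We call an estimate consistent if $\mathbb E\int|f_n-f|\to0$. When $f_n$ is a density, $\int|f_n-f|=2\int(f-f_n)_+$, so convergence in $L_2$ implies consistency. This argument is lost when the whole kernel is optimized. Watson and Leadbetter (1963) found that, among non-random kernels, $\mathbb E\int(f_n-f)^2$ is smallest when

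$$\hat K=\frac{n|\varphi|^2}{1+(n-1)|\varphi|^2}.$$

We write $f_n^*$ for this estimate. Its kernel is real and even, is absolutely integrable by the Wiener–Lévy theorem, and integrates to one. Its mean integrated squared error is

$$R_n=\frac1{(2\pi)^d}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\le\int\min\left(|\varphi|^2,\frac1n\right)\to0. \tag{1}$$

The closest earlier work is as follows.

A. Davis (1977) and Cline (1988) used the Watson–Leadbetter formula to judge other kernels. Data-based rules in its spirit were given by Davis (1977), Chiu (1991), Efromovich (2008), Bernacchia and Pigolotti (2011), and Duval and Kappus (2018).

B. The non-consistency examples of Devroye (1989, 1994) and Mildenberger (2011) concern bandwidth selection for a fixed kernel. They use unbounded densities.

C. Devroye (1988, 1992) studied the $L_1$ error for kernels that vary with $n$ and for superkernels. The Fourier integral estimate fails in $L_1$ simply because it is not integrable. That explanation does not apply to $f_n^*$.

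D. Schwartz (1948) proved that the sphere of $\mathbb R^3$ is not a set of spectral synthesis, and Herz (1958) proved that the circle is one. Varopoulos (1966) and Domar (1971) treated higher dimensions and curved surfaces. Our test functions come from this circle of ideas.

E. Bourdaud and Meyer (1991) showed that $u\mapsto|u|$ acts on the real $L_2$ Sobolev spaces of positive order below $3/2$. Theorem 1 is an inequality of that family, for complex functions and at the endpoint.

We know of no published result on the consistency of $f_n^*$. Theorem 2 determines its worst behavior under compact support in every dimension. Since $f_n^*$ uses the unknown $|\varphi|$, its failure cannot be blamed on a poor selector. Theorems 3 and 4 concern kernels chosen from the data. We make no new claim about Chiu's bandwidth itself.

Below, $c$ and $C$ are positive constants that do not depend upon $n$ and may change from line to line. We set $\langle x\rangle=1+|x|$ and $\|g\|_{(s)}^2=\int\langle x\rangle^{2s}|g|^2$. The class of square integrable densities of compact support is denoted by $\mathcal F$.

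## An inequality for functions of a Fourier transform.

The transforms of the optimal kernel and of its bias are functions of $\varphi$ that vary on the scale $1/\sqrt n$. We need tail bounds that are uniform in this scale. We identify $\mathbb C$ with $\mathbb R^2$.

THEOREM 1. *Let $F:\mathbb C\to\mathbb C$ be infinitely differentiable in the real sense, with $F(0)=0$ and $|D^kF(z)|\le c_k/(1+|z|^2)$ for all $k\ge1$. Assume $\|g\|_{(s)}<\infty$ for all $s$. For $0<\varepsilon\le1$, define $g_\varepsilon\in L_2$ by $\hat g_\varepsilon=\varepsilon F(\hat g/\varepsilon)$. Then*

$$\|g_\varepsilon\|_{(3/2)}\le C\|g\|_{(2)},$$

*where $C$ depends upon $F$ and $d$ only. Also, for every integer $m\ge2$, $\|g_\varepsilon\|_{(m)}\le C'\varepsilon^{3/2-m}$, where $C'$ does not depend upon $\varepsilon$.*

PROOF. The function $u=\hat g$ and all its derivatives are bounded, are square integrable, and vanish at infinity. Fix a coordinate $j$ and put

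$$\partial=\frac{\partial}{\partial t_j},\qquad v=\partial u,\qquad a=\frac{\varepsilon^2}{\varepsilon^2+|u|^2},\qquad J=\frac1\varepsilon\int a|v|^3.$$

If $w$ is the real or the imaginary part of $u$, integration by parts gives

$$\frac1\varepsilon\int a|\partial w|^3\le\int|\partial w|\,\partial w\;\partial\arctan(w/\varepsilon)\le\pi\int|\partial w||\partial^2w|.$$

Hence $J\le C\|v\|_2\|\partial v\|_2\le C\|g\|_{(2)}^2$.

Let $W=\partial\hat g_\varepsilon=DF(u/\varepsilon)v$. Then

$$|W|\le Ca|v|,\qquad|\partial W|\le C\left(a|v|^2/\varepsilon+|\partial v|\right).$$

Take a smooth $\vartheta:\mathbb C\to[0,1]$ equal to one for $|z|\le1$ and to zero for $|z|\ge2$. For $R\ge1$, set $W_1=\vartheta(v/(\varepsilon R))W$ and $W_2=W-W_1$. Since $|W|\le C\varepsilon R$ wherever the cut-off varies, we have

$$|W_2|\le Ca|v|\,1_{\{|v|\ge\varepsilon R\}},\qquad|\partial W_1|\le\frac{Ca|v|^2}{\varepsilon}1_{\{|v|\le2\varepsilon R\}}+C|\partial v|.$$

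As $W$ is the transform of $ix_jg_\varepsilon$, Plancherel's identity yields

$$\int_{|x_j|>R}x_j^2|g_\varepsilon|^2\le C\left(\|W_2\|_2^2+R^{-2}\|\partial W_1\|_2^2\right).$$

Integrate this over $R\ge1$ and change the order of integration. Each of the two terms containing an indicator contributes at most $C\int a^2|v|^3/\varepsilon\le CJ$. Therefore

$$\int(|x_j|-1)_+\,x_j^2|g_\varepsilon|^2\le C\left(J+\|\partial v\|_2^2\right)\le C\|g\|_{(2)}^2.$$

Also $\|g_\varepsilon\|_2\le C\|g\|_2$, because $|F(z)|\le C|z|$. Summing over $j$ proves the first claim.

By the chain rule, $\partial^m\hat g_\varepsilon$ is a finite sum of terms

$$\varepsilon^{1-k}D^kF(u/\varepsilon)[\partial^{m_1}u,\dots,\partial^{m_k}u],$$

where the $m_l$ are positive and sum to $m$. Those with $k<m$ have $L_2$ norm $O(\varepsilon^{2-m})$. Since $v$ is bounded and $2m\ge3$, the term with $k=m$ has squared norm at most

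$$C\varepsilon^{2-2m}\int a^2|v|^{2m}\le C'\varepsilon^{3-2m}J.$$

Plancherel's identity now gives the second claim. □

We pass to $L_1$ by the Cauchy–Schwarz inequality, applied inside and outside a ball of radius $R\ge1$. For any function $r$,

$$\|r\|_1\le CR^{d/2}\|r\|_2+CR^{(d-3)/2}\|r\|_{(3/2)}\qquad(d\le2), \tag{2}$$

$$\|r\|_1\le\Big(\int_{|x|\le R}\langle x\rangle^{-3}dx\Big)^{1/2}\|r\|_{(3/2)}+CR^{-d/2}\|r\|_{(d)}\qquad(d\ge3). \tag{3}$$

## The main result.

If $f\in\mathcal F$ is symmetric, that is, $f(x)=f(-x)$, then $\varphi$ is real and smooth. We say that $f$ has a *curved zero* if, at some point $t_0$, we have $\varphi(t_0)=0$, $\nabla\varphi(t_0)\ne0$, and the surface $\{\varphi=0\}$ has nonzero Gaussian curvature. Put $L_n=\mathbb E\int|f_n^*-f|$.

THEOREM 2.

(i) *For every $f\in\mathcal F$,*

$$L_n=\begin{cases}o(1)&\text{if }d\le2,\\ O(\sqrt{\log n})&\text{if }d=3,\\ O(n^{(d-3)/4})&\text{if }d\ge4.\end{cases}$$

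(ii) *If $d\ge3$ and $f\in\mathcal F$ is symmetric with a curved zero, then*

$$\liminf_{n\to\infty}n^{-(d-3)/4}L_n>0.$$

(iii) *If $d=3$ and $0<\gamma_n=o(\sqrt{\log n})$, then there is a bounded density on the unit ball with $\limsup L_n/\gamma_n=\infty$.*

AN EXAMPLE. Let $f_0$ be the uniform density on the unit ball. Its characteristic function $\varphi_0$ is a multiple of $|t|^{-d/2}J_{d/2}(|t|)$. The positive zeros of a Bessel function are simple, so (ii) applies. It also applies to the convolution of $f_0$ with a symmetric $C^\infty$ density of small support.

For $d=3$, Schwartz's argument gives more. If $g\in L_1(\mathbb R^3)$ and $\bar g(r)$ is the mean of $\hat g$ over the sphere $|t|=r$, then

$$\frac d{dr}\big(r\bar g(r)\big)=\frac d{dr}\int g(x)\frac{\sin r|x|}{|x|}\,dx=\int g(x)\cos(r|x|)\,dx.$$

For $g=f_0$ we have $r\bar g(r)=3(\sin r-r\cos r)/r^2$. This vanishes at $\rho=4.4934\ldots$, with derivative $3\sin\rho/\rho=-0.651\ldots$. For $g=f_n^*$ we have $|\hat g|\le n\varphi_0^2$, so the derivative at $\rho$ is zero. Thus

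$$\int|f_n^*-f_0|\ge\left|\int(f_n^*-f_0)\cos(\rho|x|)\,dx\right|>0.65$$

*for every $n$ and every sample.*

CURVED ZEROS ARE TYPICAL. Give the symmetric square integrable densities on the unit ball the $L_2$ metric. Those with a curved zero form an open set, since such a zero survives small $C^2$ perturbations of $\varphi$. They also form a dense set. Indeed, normalize $(1-\delta)f+\delta f_0(x)(1+\cos Dx_1)$ and let $D\to\infty$. By the Riemann–Lebesgue lemma, its characteristic function at $t+De_1$ tends to $\delta\varphi_0(t)/2$, locally in $C^2$.

REPAIRING THE ESTIMATE. Taking the positive part and rescaling does not help. In the three-dimensional example, $\int(f_n^*-f_0)_+>0.325$, while the error on the ball tends to zero by (1). The rescaled estimate therefore gives the ball a mass below $0.76$, with probability tending to one. One can instead use $(f_n^*-\alpha)_+$, with $\alpha\ge0$ chosen to make this a density. That does not increase the $L_2$ error (Glad, Hjort and Ushakov, 2003), and so restores consistency, by leaving the class of linear estimates.

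The lower bounds rest on the following lemma.

LEMMA. *Let $d\ge2$, and let $f\in\mathcal F$ be symmetric with a curved zero. There are $s_0>0$ and probability measures $\sigma_s$ on $\{\varphi=s\}$, $0\le s\le s_0$, all carried by one compact set, with the following property. For integers $j\ge0$ and $0<\eta\le s_0/(j+d)$, the measure*

$$\tau_{j,\eta}=\sum_{p=0}^d(-1)^p\binom dp\sigma_{(j+p)\eta}$$

*satisfies*

$$\left|\int e^{it\cdot x}d\tau_{j,\eta}(t)\right|\le C\langle x\rangle^{-(d-1)/2}\min\big(1,(\eta\langle x\rangle)^d\big). \tag{4}$$

*In particular, for all $g\in L_1$,*

$$\left|\int\hat g\,d\tau_{j,\eta}\right|\le C\eta^{(d-1)/2}\|g\|_1. \tag{5}$$

PROOF. We may assume that $\partial\varphi/\partial t_d\ne0$ at $t_0$. Near $t_0$, the level sets are then graphs $t=(y,\Gamma(y,s))$, where $y$ ranges over a small open ball of $\mathbb R^{d-1}$ and $|s|\le s_0$. The function $\Gamma$ is smooth, and its Hessian in $y$ is nonsingular. Take a smooth density $\chi$ with compact support in this ball, and let $\sigma_s$ be the image of $\chi(y)\,dy$ on the graph. Put

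$$\Omega(s,x)=\int e^{ix\cdot(y,\Gamma(y,s))}\chi(y)\,dy.$$

A measure with a smooth compactly supported weight on a hypersurface of nonvanishing Gaussian curvature has Fourier transform $O(\langle x\rangle^{-(d-1)/2})$. This is the stationary phase estimate (Stein, 1993, Chapter VIII), and its constant is locally uniform when the surface and the weight depend smoothly upon a parameter.

Now $\partial_s^k\Omega$ is a sum of integrals of this type, multiplied by powers $x_d^l$ with $l\le k$. Hence $|\partial_s^k\Omega|\le C\langle x\rangle^{k-(d-1)/2}$ for $0\le k\le d$. The integral in (4) is, up to sign, a $d$-th difference of $\Omega$ with step $\eta$. The cases $k=0$ and $k=d$ therefore give (4). The right side of (4) is at most $C\eta^{(d-1)/2}$, and (5) follows by Fubini's theorem. □

We also use an elementary fact. If $M(0)=0$, $M(s)=o(s)$ as $s\to\infty$, and $M(u)\ne0$ for some $u>0$, then

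$$\sum_{p=0}^d(-1)^p\binom dpM((j+p)u)\ne0\quad\text{for some integer }j\ge0. \tag{6}$$

Otherwise $M(ju)$ would be a polynomial in $j$. Being $o(j)$, it would be constant, and hence zero.

PROOF OF THEOREM 2. Let $n\ge2$ and $\varepsilon=(n-1)^{-1/2}$. Define

$$F_1(z)=\frac z{1+|z|^2},\qquad F_2(z)=\frac{|z|^2}{1+|z|^2}.$$

The optimal kernel has transform $\frac n{n-1}F_2(\varphi/\varepsilon)$. The function $f-\mathbb Ef_n^*$ has transform $B_n(\varphi)$, where

$$B_n(z)=\frac{z(1-|z|^2)}{1+(n-1)|z|^2}=\frac n{n-1}\,\varepsilon F_1(z/\varepsilon)-\frac z{n-1}.$$

*Part (i).* Both $F_1$ and $F_2$ satisfy the conditions of Theorem 1. Let $g_k$ have transform $\varepsilon F_k(\varphi/\varepsilon)$, $k=1,2$. The variance of $f_n^*(x)$ is at most $n^{-1}(K^2*f)(x)\le2(g_2^2*f)(x)$. Thus, pointwise,

$$\mathbb E|f_n^*-f|\le r\stackrel{\rm def}=2|g_1|+\frac f{n-1}+\sqrt{2g_2^2*f}.$$

Since $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$,

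$$\big\|\sqrt{g_2^2*f}\big\|_{(s)}^2\le\|g_2\|_{(s)}^2\,\mathbb E\langle X_1\rangle^{2s}.$$

Theorem 1 gives $\|r\|_{(3/2)}=O(1)$ and, for $d\ge3$, $\|r\|_{(d)}=O(\varepsilon^{3/2-d})$. Moreover, $|\hat g_k|\le\min(\varepsilon,|\varphi|)$, so $\|r\|_2\to0$ by dominated convergence.

For $d\le2$, let first $n$ and then $R$ tend to infinity in (2). For $d\ge3$, take $R=1/\varepsilon$ in (3). The second term there is $O(\varepsilon^{(3-d)/2})$. The first has the same bound if $d\ge4$, and is $O(\sqrt{\log n})$ if $d=3$.

*Part (ii).* By Jensen's inequality, $L_n\ge\beta_n(f)\stackrel{\rm def}=\|f-\mathbb Ef_n^*\|_1$. For real $s$, $\varepsilon^{-1}B_n(\varepsilon s)\to s/(1+s^2)$. By (6) with $u=1$, there is a fixed $j$ for which

$$A_n\stackrel{\rm def}=\frac1\varepsilon\sum_{p=0}^d(-1)^p\binom dpB_n((j+p)\varepsilon)\to A\ne0. \tag{7}$$

As $\varphi=s$ on the support of $\sigma_s$, we have $\int B_n(\varphi)\,d\tau_{j,\varepsilon}=\varepsilon A_n$. By (5), $\beta_n(f)\ge c\,\varepsilon^{(3-d)/2}$ for all large $n$.

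*Part (iii).* We plant many copies of the example at distant frequencies, with amplitudes chosen so that their errors occupy about $\log n$ different scales.

Let $\mathcal B$ be the complete metric space of bounded densities on the unit ball, with the $L_\infty$ distance. Since $B_n$ is Lipschitz on the unit disc, the bias depends continuously on $f$ in $L_2$. By Fatou's lemma, $\beta_n$ is lower semicontinuous on $\mathcal B$. The sets

$$U_N=\{f\in\mathcal B:\ \beta_n(f)>N\gamma_n\text{ for some }n\ge N\}$$

are therefore open. By Baire's theorem, it suffices to show that each is dense. It is enough to approximate those $f$ that satisfy $f\ge2\delta f_0$ for some $\delta>0$. Fix such an $f$, and note that $\delta$ may be taken as small as we please.

The Rudin–Shapiro signs satisfy $|\sum_{l=1}^{2^k}\pm e^{il\theta}|\le2^{(k+1)/2}$ for all $\theta$ (Rudin, 1959). With these signs, put

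$$S_k(\theta)=2^{-(k+1)/2}\sum_{l=1}^{2^k}\pm\cos l\theta=\sum_{1\le|l|\le2^k}s_{kl}e^{il\theta}.$$

Then $S_k$ is even, $|S_k|\le1$, $s_{kl}=\pm2^{-(k+3)/2}$, and $\sum_ls_{kl}^2=1/4$. Let $m=\lfloor\frac12\log_2n\rfloor$, and form the imaginary Riesz product

$$P(\theta_1,\dots,\theta_m)=\operatorname{Im}\prod_{k=1}^m\left(1+\frac{iS_k(\theta_k)}{\sqrt m}\right),$$

a device of Salem and Zygmund (1947). We have $|P|\le\sqrt e<2$. The constant term of $P$ is zero, and the coefficient of $e^{il\theta_k}$ is $s_{kl}/\sqrt m$.

Take rationally independent $\omega_1,\dots,\omega_m$, and define the density

$$f_D(x)=c_D\big(f(x)+\delta f_0(x)P(D\omega_1x_1,\dots,D\omega_mx_1)\big),$$

where $c_D$ is a normalizing constant. Keep $n$ fixed and let $D\to\infty$. By the Riemann–Lebesgue lemma, $c_D\to1$, so eventually $\|f_D-f\|_\infty\le3\delta\|f_0\|_\infty$. For the same reason,

$$\hat f_D(t-lD\omega_ke_1)\to\frac{\delta s_{kl}}{\sqrt m}\,\varphi_0(t) \tag{8}$$

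uniformly on compact sets.

Put $\eta_k=\varepsilon\sqrt m\,2^{(k+3)/2}/\delta$, so that $\delta|s_{kl}|\eta_k/\sqrt m=\varepsilon$. We have $\eta_m\to0$ as $n\to\infty$. For large $n$, the Lemma applied to $f_0$ thus provides measures $\tau_{j,\eta_k}$ for all $k\le m$, with $j$ as in (7). Our test function is

$$q(x)=\sum_{k=1}^m\frac{S_k(D\omega_kx_1)}{\eta_k}\int e^{it\cdot x}\,d\tau_{j,\eta_k}(t).$$

The $\eta_k$ form a geometric progression of ratio $\sqrt2$. By (4) with $d=3$,

$$|q(x)|\le C\sum_k\min\big((\eta_k\langle x\rangle)^{-1},(\eta_k\langle x\rangle)^2\big)\le C,$$

uniformly in $x$, $n$ and $D$. The integral of $q$ against the function with transform $B_n(\hat f_D)$ is

$$\sum_{k,l}\frac{s_{kl}}{\eta_k}\int B_n\big(\hat f_D(t-lD\omega_ke_1)\big)\,d\tau_{j,\eta_k}(t).$$

By (7), (8) and the oddness of $B_n$, this tends, as $D\to\infty$, to

$$\sum_{k,l}\frac{|s_{kl}|}{\eta_k}\,\varepsilon A_n=\frac{\delta A_n}{\sqrt m}\sum_{k,l}s_{kl}^2=\frac{\delta A_n\sqrt m}4.$$

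Choosing first $n$ and then $D$ large, we get $\beta_n(f_D)\ge c\,\delta\sqrt{\log n}>N\gamma_n$. Thus $U_N$ is dense. □

## Data-based versions.

Davis and Chiu regard a frequency as noise when $|\varphi_n|$ is of order $1/\sqrt n$ there. We now apply that principle one frequency at a time.

Let $G:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $G(0)<1$ and $G(\infty)=1$. Let $\xi$ be a real, even, compactly supported $C^\infty$ function with $\xi(0)=1$. Given non-random sequences $h=h_n\to0$ and $\lambda=\lambda_n\to0$ with $\lambda\ge1/\sqrt n$, let $\tilde f_n$ be the estimate with transform

$$\xi(ht)\,G\big(|\varphi_n(t)|/\lambda\big)\,\varphi_n(t).$$

For instance, $G(r)=(1-3/r^2)_+$ and $\lambda=1/\sqrt n$ remove all frequencies that fall below Chiu's threshold. Part (i) of the next theorem covers this choice.

THEOREM 3.

(i) *If $d\ge3$ and $f\in\mathcal F$ is symmetric with a curved zero, then*

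$$\liminf_{n\to\infty}\lambda^{(d-3)/2}\,\mathbb E\int|\tilde f_n-f|>0.$$

(ii) *Let $d\le2$ and $\lambda^2/h^d\to0$. Assume also that $G$ is $C^\infty$, is constant near zero, and equals one for large arguments. Then $\tilde f_n$ is consistent for every $f\in\mathcal F$.*

PROOF. Put $H(z)=(1-G(|z|))z$. The transform of $\tilde f_n$ is $\xi(ht)\big(\varphi_n-\lambda H(\varphi_n/\lambda)\big)$.

*Part (i).* Suppose that the quantity in question tends to zero along a subsequence. We may assume that $1/(\lambda\sqrt n)\to\kappa\in[0,1]$ along it. Then $g_n=f-\mathbb E\tilde f_n$ is eventually integrable, and

$$\hat g_n(t)=(1-\xi(ht))\varphi(t)+\lambda\,\xi(ht)\,\mathbb EH(\varphi_n(t)/\lambda)$$

for every $t$, both sides being continuous.

Fix $s\ge0$ and $y$, and take $t=(y,\Gamma(y,s\lambda))$ as in the proof of the Lemma, so that $\varphi(t)=s\lambda$. By the central limit theorem for bounded triangular arrays, $\sqrt n(\varphi_n(t)-\varphi(t))$ tends in law to a centered complex normal variable $Z_y$. Its two components are independent, because $f$ is symmetric. They are nondegenerate, because $(y,\Gamma(y,0))\ne0$ and $X_1$ has a density. We also have $n\mathbb E|\varphi_n-\varphi|^2\le1$ and $|H(z)|\le|z|$. Uniform integrability and dominated convergence give

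$$\frac1\lambda\int\hat g_n\,d\sigma_{s\lambda}\to M(s)\stackrel{\rm def}=\int\mathbb EH(s+\kappa Z_y)\,\chi(y)\,dy.$$

As $H$ is odd, $M(0)=0$. As $G(\infty)=1$, $M(s)=o(s)$.

We claim that $\operatorname{Re}M(u)>0$ for small $u>0$. This is clear if $\kappa=0$. If $\kappa>0$, pair each $z$ in the right half plane with $-\bar z$. Then $\operatorname{Re}H(z)=-\operatorname{Re}H(-\bar z)\ge0$, with strict inequality near the origin. The density of $u+\kappa Z_y$ is larger at $z$ than at $-\bar z$, which proves the claim.

By (6), $\lambda^{-1}\int\hat g_n\,d\tau_{j,u\lambda}$ has a nonzero limit for some $j$. By (5), $\|g_n\|_1\ge c\lambda^{(3-d)/2}$. Since $\mathbb E\|\tilde f_n-f\|_1\ge\|g_n\|_1$, this is a contradiction.

*Part (ii).* Now $H$ is smooth and has compact support, so Theorem 1 applies with $F=H$. Note that $nh^d\to\infty$. Take a real, even, compactly supported $C^\infty$ function $\xi_1$ equal to one on the support of $\xi$. Let $K_h$ and $V_h$ have transforms $\xi(ht)$ and $\xi_1(ht)$, and let $f_{nh}$ and $g$ be the ordinary estimates with these kernels. In the notation of Theorem 1,

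$$\tilde f_n=f_{nh}-K_h*g_\lambda.$$

The transform of $g_\lambda$ is bounded by $C\lambda$ and vanishes off a set of measure $Ch^{-d}$. Hence $\|g_\lambda\|_2\le C\lambda h^{-d/2}\to0$.

From $\mathbb Eg^2\le(V_h*f)^2+n^{-1}V_h^2*f$ we get $\mathbb E\|g\|_{(2)}^2\le C+C/(nh^d)$. Theorem 1 then gives $\mathbb E\|g_\lambda\|_{(3/2)}=O(1)$. By (2), $\mathbb E\|K_h*g_\lambda\|_1\le C\,\mathbb E\|g_\lambda\|_1\to0$.

In the same way, $\mathbb E\|f_{nh}-f\|_{(2)}=O(1)$. Also $\mathbb E\|f_{nh}-f\|_2\to0$, since $h\to0$ and $nh^d\to\infty$. So (2) gives $\mathbb E\|f_{nh}-f\|_1\to0$. □

## An example on the real line.

Without compact support, failure is possible for $d=1$, and it is not confined to any particular rule. In the next theorem, the kernel is any real, even, integrable function, depending measurably upon $n$ and the data. It may even depend upon $f$. Every joint selection of a symmetric integrable kernel and a bandwidth is covered.

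THEOREM 4. *There is a bounded, continuous, symmetric density $f$ on $\mathbb R$ with the following properties.*

(i) *$R_n=O(n^{-1+\delta})$ for every $\delta>0$.*

(ii) *If an estimate $f_n$ with a data-based symmetric kernel satisfies $\mathbb E\int(f_n-f)^2=O(n^{-\delta})$ for some $\delta>0$, then $\mathbb E\int|f_n-f|\ge c\log n$ for all large $n$.*

THE CONDITIONS. Some rate must be assumed in (ii), since an ordinary kernel estimate with $h\to0$ and $nh\to\infty$ converges in both norms. Our density has no finite absolute moment of positive order, and the proof uses these heavy tails.

PROOF. *The density.* Put $N_m=2^{2^m}$, $k_m=2^{5m}$ and $a_m=2^{-m^2}$. For all large $m$, there is a set $E_m\subset\{N_m+1,\dots,2N_m\}$ with

$$\sup_x\left|\sum_{j=N_m+1}^{2N_m}\Big(1_{E_m}(j)-\frac{k_m}{N_m}\Big)e^{2ijx}\right|\le C\sqrt{k_m\log N_m}. \tag{9}$$

This follows from the usual random selection. Include each $j$ independently with probability $k_m/N_m$. By Bernstein's inequality, at a fixed $x$, the real and imaginary parts are at most $4\sqrt{k_m\log N_m}$ in absolute value, except with probability $O(N_m^{-5})$. The derivative of the sum is at most $4N_m^2$, so it suffices to consider $N_m^2$ equally spaced points of $[0,\pi]$. Taking $x=0$ in (9) shows that $k_m/2\le|E_m|\le2k_m$ for large $m$.

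Let $b(x)=(1-\cos x)/(\pi x^2)$, so that $\hat b(t)=(1-|t|)_+$. Let $b_1$ be the density of $TY$, where $Y$ has density $b$, and $T$ is independent of $Y$ with $\mathbb P\{T>y\}=1/(1+\log y)$ for $y\ge1$. Then $b_1$ is continuous, $b_1\le C/\langle x\rangle$, and $\hat b_1$ vanishes off $[-1,1]$. Define

$$f(x)=\frac{b_1(x)}2+\frac{b(x)}2\Big(1+2\sum_{m\ge m_0}a_m\sum_{j\in E_m}\cos2jx\Big),$$

where $m_0$ is so large that the above holds and $4\sum_{m\ge m_0}a_mk_m\le1$. This is a continuous symmetric density, with $f\le C/\langle x\rangle$ and $\mathbb P\{|X_1|>n^4\}\ge c/\log n$. For $t>1$,

$$\varphi(t)=\frac12\sum_ma_m\sum_{j\in E_m}\hat b(t-2j),$$

and the triangles in this sum do not overlap.

*Part (i).* By (1), $R_n\le C/n+C\sum_mk_m\min(a_m^2,1/n)$. The terms with $m\le\sqrt{\log_2n}$ contribute $O(2^{5\sqrt{\log_2n}}/n)$. For the others $a_m\le1/n$, so they contribute $O(1/n)$.

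*Part (ii).* Take the smallest $m$ with $N_m\ge n$, and drop it from the notation. Then $n\le N<n^2$, $k$ is of exact order $(\log n)^5$, and $a=n^{-o(1)}$. Set

$$Q_1(t)=\sum_{j\in E}\hat b(t-2j),\qquad Q_0(t)=\frac kN\sum_{j=N+1}^{2N}\hat b(t-2j),\qquad Q=Q_1-Q_0.$$

The set $S=\{Q_1>0\}$ has measure at most $4k$, and $\varphi=aQ_1/2$ on it. Moreover, $\|Q_0\|_2^2\le k^2/N$ and $\|Q\|_2^2\le Ck$.

Let $g=f_n-f$ and $\zeta=\varphi_n-\varphi$. Since $\hat g=\hat K\varphi_n-\varphi$, with $\hat K$ and $\varphi$ real, we have $\operatorname{Im}(\hat g\,\overline{\varphi_n})=\varphi\operatorname{Im}\zeta$. The kernel has disappeared from this identity, so its dependence upon the data is harmless. On $S$ the identity reads

$$Q_1\operatorname{Im}\hat g=Q_1\operatorname{Im}\zeta-\frac2a\operatorname{Im}(\hat g\bar\zeta). \tag{10}$$

We correlate the error with the remote observations. Put

$$Z(t)=\frac1n\sum_{l=1}^n1_{\{|X_l|>n^4\}}\sin tX_l,\qquad I=\int QZ\operatorname{Im}\hat g.$$

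By (10),

$$I=\int Q_1Z\operatorname{Im}\zeta-\frac2a\int_SZ\operatorname{Im}(\hat g\bar\zeta)-\int Q_0Z\operatorname{Im}\hat g\stackrel{\rm def}=I_1-I_2-I_3.$$

For large $|x|$, $\int\hat b(t-2j)\sin^2(tx)\,dt\ge\frac12-\pi b(2x)\ge\frac13$. By the symmetry of $f$, the summands of $Z$ are centered, and so

$$\mathbb EI_1=\frac1n\,\mathbb E\left\{1_{\{|X_1|>n^4\}}\int Q_1(t)\sin^2(tX_1)\,dt\right\}\ge\frac{c(\log n)^4}n.$$

Both $Z$ and $\zeta$ are averages of bounded, centered, independent variables. Thus $\mathbb EZ^2\le1/n$ and $\mathbb E\{Z^2|\zeta|^2\}\le C/n^2$. By assumption, $\mathbb E\|\hat g\|_2^2\le Cn^{-\delta}$. The Cauchy–Schwarz inequality gives

$$\mathbb E|I_2|\le\frac{Cn^{-\delta/2}\sqrt k}{an}=o(1/n),\qquad\mathbb E|I_3|\le\frac{Cn^{-\delta/2}k}{\sqrt{Nn}}=o(1/n).$$

Hence $\mathbb EI\ge c(\log n)^4/n$ for large $n$.

It remains to bound $I$ in terms of $\|g\|_1$. We have $I=\operatorname{Im}\int gq$, where $q(x)=\int Q(t)Z(t)e^{itx}dt$. By (9), $|\int Q(t)e^{itx}dt|\le C(\log n)^3b(x)$, and so

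$$|q(x)|\le\frac{C(\log n)^3}n\sum_{l:\,|X_l|>n^4}\big(b(x+X_l)+b(x-X_l)\big).$$

Let $\mathcal A$ be the event that the observations outside $[-n^4,n^4]$ are at mutual distances of at least one. On $\mathcal A$, the last sum is bounded by a constant, since $b\le C\langle x\rangle^{-2}$. As $f\le C/\langle x\rangle$, we have $\mathbb P\{\mathcal A^c\}\le C/n^2$. Using $|Z|\le1$,

$$\mathbb E\{|I|1_{\mathcal A^c}\}\le\|Q\|_2\big(\mathbb E\|\hat g\|_2^2\;\mathbb P\{\mathcal A^c\}\big)^{1/2}=o(1/n).$$

Altogether,

$$\frac{c(\log n)^4}n\le\mathbb EI\le\frac{C(\log n)^3}n\,\mathbb E\|g\|_1+o(1/n),$$

which proves (ii). □
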